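# Lower bounds on the Karhunen–Loève truncation error for potentials in plane Lipschitz domains

Claude

*Autonomous unpublished manuscript*

## Abstract

On a square, the solution of $-\Delta V=1$ with zero Dirichlet data is approximated by sums of products far better than its smoothness predicts, as pointed out by Azaïez and Ben Belgacem (2015). We ask how far this extends to other bounded plane domains. The error is measured in $L^2$ of the domain, with no bound on the factors. This amounts to choosing, for each number $M$ of modes, the most favorable extension of $V$ to a square. The answer depends on the local Lipschitz constant $\kappa$ of the boundary, and the square lies exactly at the threshold. For every $\kappa>1$ and $p>7/2$ we construct a domain on which the error is at least $cM^{-p}$. As $\kappa\to\infty$, sets without arithmetic progressions allow $p$ to approach $3/2$, the exponent given by smoothness alone. The threshold and the limiting exponent are both optimal: the error is $O(e^{-c\sqrt M})$ when $\kappa\le1$, and $O(M^{-3/2-c/\kappa^2})$ when $\kappa>1$.

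*Keywords:* Karhunen–Loève decomposition; Poisson equation; Lipschitz domains; Lower bounds

## 1. Introduction

Many model reduction methods replace a field by a short sum of products of functions of one variable. On a product domain, the best such sum is the truncated Karhunen–Loève (KL) expansion. Sobolev regularity gives algebraic bounds on its error (see [1,2]). Azaïez and Ben Belgacem [1] argued that these bounds are much too pessimistic for solutions of partial differential equations with separated data. One of their examples is the potential defined by

$$-\Delta V=f\quad\text{in }\Omega,\qquad V=0\quad\text{on }\partial\Omega,\tag{1}$$

when $\Omega$ is a square and $f=1$. Its KL-error decays faster than any power, in spite of the corner singularities. Results of this kind are well developed on product domains, where the Laplacian is a Kronecker sum (see [3–5]).

Other domains are handled in practice by a change of variables [6], or by a low-rank fit that ignores the values outside the physical region [7]. The second approach raises the question of whether fast separation comes from the equation or from the shape of the square. Extending $V$ by zero does not answer it, since this creates an artificial kink. A meaningful lower bound must hold for every extension. We know of no algebraic lower bound of this kind for a constant source on a Lipschitz domain.

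We prove such bounds here. Let $p(\kappa)$ be the supremum of the exponents $p$ such that, for $f=1$, the best $M$-term error in $L^2(\Omega)$ is $O(M^{-p})$ on every bounded plane domain with local Lipschitz constant at most $\kappa$. We show that $p(\kappa)=\infty$ for $\kappa\le1$, whereas

$$\frac32+\frac{c}{\kappa^2}\ \le\ p(\kappa)\ \le\ \min\Big\{\frac72,\ \frac32+\frac{C}{\sqrt{\log\kappa}}\Big\},\qquad\kappa>1,\tag{2}$$

with absolute constants $c,C>0$. Thus the exponent $3/2$ supplied by the smoothness bound of [1] cannot be improved over Lipschitz domains, even for $f=1$.

The domains are built on Cantor sets. For large $\kappa$ the digits come from Behrend's progression-free sets [8]. Cantor sets of this type are due to Fraser, Shmerkin and Yavicoli [9] and to Saito [10]. The use of progression-free sets to isolate a diagonal is familiar from [11]. The upper bounds use a limiting device known for semiseparable matrices [12]. It gives no control on the size of the factors, so these bounds establish sharpness but do not provide a stable algorithm.

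Section 2 defines the error and recalls what smoothness gives. Section 3 contains the lower bounds and Section 4 the upper bounds. A covering lemma is proved in the Appendix.

*Notation.* A function has rank at most $M$ if it equals $\sum_{m=1}^M\varphi_m\otimes w_m$ with $\varphi_m,w_m\in L^2(\mathbb R)$. A $\kappa$-Lipschitz subgraph is a set $\{\eta<g(\xi)\}$, where $(\xi,\eta)$ are any orthonormal coordinates and $g:\mathbb R\to\mathbb R$ is $\kappa$-Lipschitz. The class $\mathcal L(\kappa)$ consists of the bounded plane domains that coincide with such a subgraph near each boundary point. Squares and $C^1$ domains belong to $\mathcal L(1)$. Open discs are written $B(z,r)$. Unless called absolute, the positive constants $c,C$ may depend on the domain and the source.

## 2. Karhunen–Loève expansion on a general domain

Let $\Omega$ be a bounded Lipschitz domain and $I$ a bounded open interval with $\overline\Omega\subset I\times I$. For $V\in L^2(\Omega)$ we set

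$$E_M(V)=\inf\big\{\|V-S\|_{L^2(\Omega)}:\ S\text{ has rank at most }M\big\}.$$

For $T\in L^2(I\times I)$, let $T_M$ be the sum of the first $M$ terms of its KL-expansion.

**Lemma 2.1.** *$E_M(V)$ is the infimum of $\|T-T_M\|_{L^2(I\times I)}$ over all extensions $T\in L^2(I\times I)$ of $V$.*

**Proof.** Restriction to $\Omega$ gives $E_M(V)\le\|T-T_M\|$. Conversely, given $S$ of rank at most $M$, extend $V$ by $S$. The optimality of the KL-expansion gives $\|T-T_M\|\le\|T-S\|=\|V-S\|_{L^2(\Omega)}$. ■

For $f\in L^2(\Omega)$, the solution of (1) belongs to $H^{3/2}(\Omega)$ (see [13]), so it has an extension in $H^{3/2}(I\times I)$. By [1, Proposition 3.1], the KL-error of a function in $H^\tau(I,L^2(I))$ is $O(M^{-\tau})$. Hence

$$E_M(V)\le CM^{-3/2}.\tag{3}$$

**Remark 2.1.** Lack of regularity does not by itself give a lower bound. Costabel [14] constructed a plane $C^1$ domain on which the potential with $f=1$ belongs to no $H^\tau$ with $\tau>3/2$. Proposition 4.3 below shows that $E_M(V)\le Ce^{-c\sqrt M}$ on that domain.

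## 3. Potentials with a slowly decaying truncation error

Throughout this section $f=1$, so $V$ is positive in $\Omega$ and continuous on $\overline\Omega$. We look for a large square array of small cells, all contained in $\Omega$, in which only the diagonal cells are close to the boundary. Testing $V$ on this array will give a diagonally dominant matrix that no extension can alter.

### 3.1. The domains

Fix integers $N\ge2$ and $q\ge4N$, and a set $\mathcal D\subset\{0,\dots,N-1\}$ with at least two elements. Put

$$K=\Big\{\sum_{l\ge1}d_lq^{-l}:\ d_l\in\mathcal D\Big\},\qquad\alpha=\frac{\log|\mathcal D|}{\log q},\qquad\rho=\frac Nq .$$

Then $K\subset[0,\rho]\subset[0,1/4]$. Fix also $\lambda\ge1/2$ and a sector $\Gamma=\{\gamma_1x\le y\le\gamma_2x\}$ with $0<\gamma_1<\gamma_2$. Define

$$z(s)=(s,-\lambda s),\qquad F=z(K)+\Gamma,\qquad\Pi=\{\lambda x+y<0\}.$$

The complement of $F$ is a Lipschitz subgraph containing the half-plane $\Pi$. We let $\Omega$ be any bounded Lipschitz domain that coincides with $\mathbb R^2\setminus F$ within distance $3$ of the rectangle $[0,1]\times[-\lambda,0]$.

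We make one assumption on the digits. Whenever $d,d',d''\in\mathcal D$ are not all equal,

$$\big(d-d''+u,\ \lambda(d''-d'+u')\big)\notin\Gamma,\qquad\forall\,u,u'\in[-\rho,\rho].\tag{4}$$

**Lemma 3.1.** *Under assumption (4), there is $c_1\in(0,1]$ such that*

$$\operatorname{dist}\big((s,-\lambda t),F\big)\ge c_1|s-t|,\qquad\forall s,t\in K.$$

**Proof.** The points in (4) form a compact set, at some distance $c>0$ from $\Gamma$. Let $s,t,s''\in K$ with $s\ne t$, and let $l$ be the first position at which their three digits are not all equal. The vector

$$(s,-\lambda t)-z(s'')=\big(s-s'',\lambda(s''-t)\big)$$

is $q^{-l}$ times a point of the form (4). Its distance to $\Gamma$ is therefore at least $cq^{-l}\ge c|s-t|/N$. ■

### 3.2. The potential near the Cantor set

Let $\nu$ be the unit normal to $\partial\Pi$ pointing into $\Pi$, and set $m_s(r)=V(z(s)+r\nu)$.

**Lemma 3.2.** *Uniformly in $s\in K$, $0<\delta\le1$ and $z\in\Omega$,*

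$$m_s(\delta)\ge c\delta,\qquad V(z)\le C\,m_s(\delta)\Big(1+\frac{|z-z(s)|}{\delta}\Big).\tag{5}$$

**Proof.** Let $\delta\le r\le1$ and $z_0=z(s)+r\nu$. The disc $B(z_0,r)$ lies in $\Omega$. In this disc, $V$ is the sum of $(r^2-|z-z_0|^2)/4$ and a nonnegative harmonic function. A direct computation for the first term and Harnack's inequality for the second give

$$m_s(\delta)\ge\frac{\delta}{2r}\,m_s(r).\tag{6}$$

Taking $r=1$ proves the first bound, since $m_s(1)$ has a positive minimum over $K$.

For the second bound we use Carleson's estimate for Lipschitz domains (see [15]). It provides constants $A\ge2$ and $C$, independent of $s$ and $r$, with the following property. If $H\ge0$ is harmonic in $B(z(s),Ar)\setminus F$ and vanishes continuously on the part of $\partial F$ in that disc, then $H\le CH(z(s)+r\nu)$ in $B(z(s),r)\setminus F$.

Let $r=\max\{\delta,|z-z(s)|\}$ and suppose first that $r\le1/A$. In $\Omega\cap B(z(s),Ar)$ write $V=H+w$, where $-\Delta w=1$ and $w$ vanishes on the boundary of this set. The maximum principle gives $H\ge0$ and $0\le w\le A^2r^2/4$. By the first bound and (6),

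$$V(z)\le Cm_s(r)+Cr^2\le Cm_s(r)\le C\frac r\delta\,m_s(\delta).$$

If $r>1/A$, the same conclusion holds because $V$ is bounded and $m_s(\delta)\ge c\delta$. ■

Let $X=(-2,-1)$, and let $\mathcal H$ be the orthogonal complement of the affine functions in $L^2(X)$. The closure of $X\times X$ lies in $\Pi$. We consider the rescaled potentials

$$v_{s,\delta}(\zeta)=\frac{V(z(s)+\delta\zeta)}{m_s(\delta)}.$$

**Lemma 3.3.** *There are $c_0,\delta_0>0$ such that, for all $s\in K$ and $0<\delta\le\delta_0$, some unit vectors $\varphi,\psi\in\mathcal H$ satisfy*

$$\int_{X\times X}v_{s,\delta}\;\varphi\otimes\psi\ \ge\ c_0.$$

**Proof.** Otherwise there is a sequence $v_k=v_{s_k,\delta_k}$, with $\delta_k\to0$, along which the integral tends to zero for all $\varphi,\psi\in\mathcal H$. By (5), we have $0\le v_k\le C(1+|\zeta|)$ and $-\Delta v_k=\mu_k$, where $\mu_k$ is a constant with $0<\mu_k\le C\delta_k$.

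We first show that the rescaled domains extend beyond $\Pi$. Choose $l$ with $q^{-l-1}<\delta_k\le q^{-l}$. Since $K\subset q^{-l}(\mathbb Z+[0,1/4])$, the point $u_k=s_k+q^{-l}/2$ is at distance at least $q^{-l}/4$ from $K$. Neither of the vectors $\pm(1,-\lambda)$ belongs to $\Gamma$, so $\operatorname{dist}(z(u_k),F)\ge c\delta_k$. The points $(z(u_k)-z(s_k))/\delta_k$ are bounded, and along a subsequence they converge to some $\zeta_*\in\partial\Pi$.

The functions $v_k+\mu_k|\zeta|^2/4$ are harmonic and locally uniformly bounded. A further subsequence converges locally uniformly in $\Pi\cup B(\zeta_*,c)$, for some $c>0$, to a harmonic function $v\ge0$. Since $v(\nu)=1$, the strong maximum principle gives

$$v(\zeta_*)>0.\tag{7}$$

Next, let $\vartheta\in(0,2\pi)$ be the polar angle measured from the bisector of $\Gamma$. The function $|\zeta|^{1/2}\sin(\vartheta/2)$ is harmonic and at least $c|\zeta|^{1/2}$ outside $\Gamma$. Intersect the rescaled domain with the unit disc. On the boundary of this intersection, a fixed multiple of that function dominates $v_k+\mu_k|\zeta|^2/4$. By the maximum principle,

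$$v(\zeta)\le C|\zeta|^{1/2},\qquad\forall\zeta\in\Pi\cap B(0,1).\tag{8}$$

Finally, $v$ is orthogonal to $\varphi\otimes\psi$ for all $\varphi,\psi\in\mathcal H$. Taking second derivatives of test functions for $\varphi$ and $\psi$ shows that $\partial_x^2\partial_y^2v=0$ in $X\times X$. As $v$ is harmonic, $\partial_x^4v=\partial_y^4v=0$ there. By analyticity, $v$ is a polynomial throughout its domain. It grows at most linearly in $\Pi$, so it is affine. By (8) it vanishes at the origin. Being nonnegative on the line $\partial\Pi$, it vanishes on that whole line, which contradicts (7). ■

### 3.3. The lower bound

**Proposition 3.4.** *Let $\Omega$ be as in Section 3.1 and assume (4). Then*

$$E_M(V)\ge c\,M^{-(2/\alpha-1/2)},\qquad\forall M\ge1.$$

**Proof.** Let $n$ be the least integer with $|\mathcal D|^n\ge2M$. Let $K_n$ consist of the points of $K$ whose digits beyond position $n$ all equal $\min\mathcal D$. It has $|\mathcal D|^n$ points, and their differences are multiples of $q^{-n}$. Put $\delta=\varepsilon q^{-n}$, where $\varepsilon\le\min\{\delta_0,c_1/6\}$ will be fixed independently of $n$. We write $m_s=m_s(\delta)$.

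For each $s\in K_n$, take the pair $\varphi,\psi$ given by Lemma 3.3, extend it by zero, and set

$$\varphi_s(x)=\delta^{-1/2}\varphi\Big(\frac{x-s}{\delta}\Big),\qquad\psi_s(y)=\delta^{-1/2}\psi\Big(\frac{y+\lambda s}{\delta}\Big).$$

Each of these two families has disjoint supports and is orthonormal.

The product $\varphi_s\otimes\psi_t$ is supported within distance $3\delta$ of $(s,-\lambda t)$. If $s=t$, its support lies in $\Pi$. If $r=|s-t|>0$, its support lies in $B((s,-\lambda t),c_1r/2)$, and the concentric disc of radius $c_1r$ lies in $\Omega$ by Lemma 3.1. All these products are therefore supported in $\Omega$. Define the matrix $\mathcal G=(g_{st})_{s,t\in K_n}$ by

$$g_{st}=\int_\Omega V\;\varphi_s\otimes\psi_t .$$

Lemma 3.3 gives $g_{ss}\ge c_0\delta m_s$.

Now let $r=|s-t|>0$. The disc $B((s,-\lambda t),c_1r)$ is within distance $Cr$ of both $z(s)$ and $z(t)$. By (5), the harmonic function $V+|z-(s,-\lambda t)|^2/4$ is bounded there by $C(r/\delta)\sqrt{m_sm_t}$. Interior derivative estimates give

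$$|\partial_x^2\partial_y^2V|\le C\delta^{-1}r^{-3}\sqrt{m_sm_t}$$

on the support of $\varphi_s\otimes\psi_t$. Every unit vector of $\mathcal H$ is the second derivative of a function in $H_0^2(X)$ bounded by $1$. Integrating by parts twice in each variable, we obtain

$$|g_{st}|\le C\delta\Big(\frac{\delta}{|s-t|}\Big)^3\sqrt{m_sm_t}.$$

Moreover, $\sum_{t\ne s}(\delta/|s-t|)^3\le2\varepsilon^3\sum_{j\ge1}j^{-3}$. If $\varepsilon$ is small enough, it follows that for every real vector $a$,

$$a^T\mathcal Ga\ge\delta(c_0-C\varepsilon^3)\sum_sm_sa_s^2\ge c\delta^2|a|^2.$$

All singular values of $\mathcal G$ are thus at least $c\delta^2$.

Let $S$ have rank at most $M$. Its matrix $\mathcal S=\big(\int S\,\varphi_s\otimes\psi_t\big)$ also has rank at most $M$. Bessel's inequality in $L^2(\Omega)$ and the Eckart–Young theorem give

$$\|V-S\|_{L^2(\Omega)}^2\ge\|\mathcal G-\mathcal S\|_F^2\ge c\,(|\mathcal D|^n-M)\,\delta^4\ge cM\delta^4.$$

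We conclude by noting that $\delta=\varepsilon|\mathcal D|^{-n/\alpha}\ge cM^{-1/\alpha}$. ■

### 3.4. Two choices of digits

We can now prove the main result.

**Proposition 3.5.** *There is an absolute constant $C_0$ with the following property. For every $\kappa>1$ and every*

$$p>\min\Big\{\frac72,\ \frac32+\frac{C_0}{\sqrt{\log\kappa}}\Big\},$$

*there is a simply connected domain $\Omega\in\mathcal L(\kappa)$ on which the solution of (1) with $f=1$ satisfies*

$$E_M(V)\ge cM^{-p},\qquad\forall M\ge1.$$

**Proof.** Let $\gamma=(\kappa+1)/(\kappa-1)$ and take

$$\Gamma=\{x+y\ge\kappa|x-y|\}=\{x/\gamma\le y\le\gamma x\}.$$

The complement of $F$ is then a $\kappa$-Lipschitz subgraph over the line $x+y=0$.

Let $z_*+\Gamma$ be the smallest translate of $\Gamma$ containing $F$. In oblique coordinates along the sides of $\Gamma$, the set $F$ is a union of quadrants with vertices in a compact set. Hence $(z_*+\Gamma)\setminus F$ is bounded. For large $R$, the set $\Omega=B(z_*,R)\setminus F$ is a Jordan domain of the kind required in Section 3.1. The circle meets $\partial F$ at two right angles, where the local Lipschitz constant can be taken arbitrarily close to $1$. Thus $\Omega\in\mathcal L(\kappa)$.

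It remains to arrange (4). We write $(x,y)$ for the point appearing there.

*First choice.* Take $\mathcal D=\{0,\dots,N-1\}$ and $\lambda=2\gamma N$, and let $q$ be the least integer greater than $4\gamma^2N^2$. If $d'\ne d''$, then

$$|y|\ge3\lambda/4>\gamma N>\gamma|x|.$$

If $d'=d''$, then $d\ne d''$ and

$$\gamma|y|\le\gamma\lambda\rho<1/2<|x|.$$

In both cases $(x,y)\notin\Gamma$. As $N\to\infty$ we have $\alpha\to1/2$, so $2/\alpha-1/2\to7/2$.

*Second choice.* For large $\kappa$, take $N=\lfloor\kappa/2\rfloor$, $q=4N$ and $\lambda=1$. By Behrend's theorem [8], we can choose $\mathcal D$ with at least $Ne^{-C\sqrt{\log N}}$ elements, $C$ absolute, so that $d+d'=2d''$ only when $d=d'=d''$. For digits that are not all equal,

$$|x-y|\ge|d+d'-2d''|-\tfrac12\ge\tfrac12,\qquad x+y<N\le\kappa/2.$$

Again $(x,y)\notin\Gamma$. Here $\alpha\ge1-C/\sqrt{\log\kappa}$, so $2/\alpha-1/2\le3/2+C_0/\sqrt{\log\kappa}$.

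Proposition 3.4 applies to both choices. After $C_0$ is enlarged, the first choice covers the values of $\kappa$ that are too small for the second. ■

**Remark 3.1.** In [1, Section 5], the rate $M^{-3/2}$ is produced on the square by a Dirac source carried by the diagonal. Proposition 3.5 comes arbitrarily close to this exponent with a constant source.

**Remark 3.2.** The example can be modified so that no rotation of the axes helps. A small rotation, followed by a dilation close to the identity, replaces $(\lambda,\Gamma)$ by a nearby pair. Condition (4) is stable under this change, so the lower bound holds for an open interval of rotation angles. Take finitely many disjoint rotated copies of $\Omega$ whose intervals cover the circle, and join their circular arcs by smooth channels. Proposition 3.4 only prescribes the domain near one Cantor set. The resulting domain of $\mathcal L(\kappa)$ therefore satisfies the lower bound in every Cartesian frame.

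## 4. Optimality of the threshold and of the limiting exponent

For $h$ an integer power of $2$, let $I_i=[ih,(i+1)h)$ and $Q_{ij}=I_i\times I_j$. The *Whitney cells* of $\Omega$ are the maximal dyadic squares whose distance to the complement of $\Omega$ is at least twice their side. They partition $\Omega$. Let $\mathcal W_h$ be the family of those with side $h$. By maximality, every point of such a cell is within $7h$ of $\partial\Omega$.

We call a family $\mathcal F\subset\mathcal W_h$ a *ladder* in the direction $(1,0)$ if

$$Q_{ij},Q_{i'j'}\in\mathcal F,\quad i'>i\qquad\Longrightarrow\qquad Q_{i'j}\cap\Omega=\emptyset.$$

Ladders in the other three coordinate directions are defined by symmetry. The next lemma shows that a whole ladder requires no more terms than a single cell.

**Lemma 4.1.** *Let $P$ be a polynomial of degree less than $L$ on each cell of a ladder, and zero elsewhere. Then $P$ is a uniform limit on $\Omega$ of sums of $L$ products with bounded factors.*

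**Proof.** Suppose the direction is $(1,0)$, and write $P=\sum_{k<L}x^kc_{ijk}(y)$ on $Q_{ij}$. With $i'$ running over the columns occupied by $\mathcal F$, set

$$S_t=\sum_{k<L}\Big(x^k\sum_{i'}t^{i'}\mathbf 1_{I_{i'}}(x)\Big)\Big(\sum_{Q_{ij}\in\mathcal F}t^{-i}c_{ijk}(y)\mathbf 1_{I_j}(y)\Big).$$

The terms with $i'=i$ add up to $P$. Those with $i'>i$ vanish in $\Omega$. Those with $i'<i$ tend uniformly to zero as $t\to\infty$. ■

**Lemma 4.2.** *Let $\Omega\in\mathcal L(\kappa)$. Then $\mathcal W_h$ can be partitioned into at most $Ch^{-\theta}$ ladders, where $\theta=0$ if $\kappa\le1$ and $\theta=1-c_2/\kappa^2$ if $\kappa>1$. The constant $c_2\in(0,1)$ is absolute.*

The proof is given in the Appendix.

**Proposition 4.3.** *Let $\Omega\in\mathcal L(\kappa)$ and $f=f_1\otimes f_2$ with $f_1,f_2\in L^2(I)$. The solution of (1) satisfies*

$$E_M(V)\le Ce^{-c\sqrt M}\quad\text{if }\kappa\le1,\qquad E_M(V)\le CM^{-3/2-c_2/\kappa^2}\quad\text{if }\kappa>1.$$

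**Proof.** After a translation and a dilation, $I=(0,\pi)$. Let $L\ge1$ be an integer and $\delta=2^{-L}$. If $(a_k)$ and $(b_m)$ are the sine coefficients of $f_1$ and $f_2$, the potential of $f$ on the square is

$$W=\sum_{k,m\ge1}\frac{a_kb_m}{k^2+m^2}\sin(kx)\sin(my).$$

It is bounded, by the Cauchy–Schwarz inequality. The function $1/r$ can be approximated uniformly on $[1,\infty)$ within $Ce^{-c\sqrt n}$ by a sum of $n$ exponentials [16]. As in [3,4], substituting $r=k^2+m^2$ gives a function $\widetilde W$ of rank at most $CL^2$ with $\|W-\widetilde W\|_{L^2}\le C\delta^2$.

The difference $H=V-W$ is harmonic in $\Omega$, and bounded by the maximum principle. Let $\Omega_\delta$ be the union of the Whitney cells of side at least $\delta$. On each of these cells, let $P$ be the Taylor polynomial of $H$ of degree $2L-1$ at the center. Set $P=0$ elsewhere. A cell of side $h$ lies within distance $h$ of its center, while $H$ is harmonic in the concentric disc of radius $2h$. Hence $|H-P|\le C\delta^2$ in $\Omega_\delta$.

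By Lemma 4.2, the cells of $\Omega_\delta$ form at most $CL\delta^{-\theta}$ ladders. Lemma 4.1 shows that $\mathbf 1_{\Omega_\delta}$ and $P$ are uniform limits on $\Omega$ of functions of rank at most $CL\delta^{-\theta}$ and $CL^2\delta^{-\theta}$, respectively.

Suppose that $\kappa\le1$. The set $\Omega\setminus\Omega_\delta$ has area $O(\delta)$, so

$$\|V-\widetilde W-P\|_{L^2(\Omega)}\le C2^{-L/2}.$$

Since $\widetilde W+P$ is a limit of functions of rank at most $CL^2$, the first bound follows.

Suppose that $\kappa>1$. The function $\mathbf 1_{\Omega_\delta}\widetilde W+P$ is a limit in $L^2(\Omega)$ of functions of rank at most $CL^3\delta^{-\theta}$. Its distance to $V$ is at most $C\delta^2+\|V\|_{L^2(\Omega\setminus\Omega_\delta)}$. Since $V\in H^{3/2}(\Omega)\cap H_0^1(\Omega)$, the fractional Hardy inequality [17, Section 1.4.4] gives

$$\operatorname{dist}(\cdot,\partial\Omega)^{-\tau}V\in L^2(\Omega),\qquad\forall\tau<3/2.$$

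The distance is therefore $O(\delta^\tau)$, and $E_M(V)=O(M^{-p})$ for every $p<3/(2\theta)$. This range includes $p=3/2+c_2/\kappa^2$. ■

Propositions 3.5 and 4.3 together prove (2).

**Remark 4.1.** The square root in the first bound is needed even for the square with $f=1$. The decay described as exponential in [1, Section 5] is in fact root-exponential. Such behavior is classical for Hankel and Cauchy matrices (see [18]), and a short verification follows.

Up to a constant factor, the singular values of $V$ are the eigenvalues of the positive matrix $\big(1/(km(k^2+m^2))\big)$, with $k,m$ odd. Let $k_1=1$ and let $k_{j+1}$ be the least odd integer not smaller than $e^{1/\sqrt n}k_j$. Then $k_n\le2ne^{\sqrt n}$. By Cauchy's determinant formula, the inverse of the principal submatrix indexed by $k_1,\dots,k_n$ has diagonal entries

$$2k_j^4\prod_{i\ne j}\Big(\frac{k_i^2+k_j^2}{k_i^2-k_j^2}\Big)^2\le2k_n^4\exp\Big(4\sqrt n\int_0^\infty\log\coth u\,du\Big)\le e^{C\sqrt n}.$$

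Bounding the norm of this inverse by its trace and using interlacing, with $n=M+1$, gives $E_M(V)\ge e^{-C\sqrt M}$.

## 5. Conclusion

The fast separation of the potential with constant source extends from the square to every plane domain with local Lipschitz constant at most $1$, provided the factors are unrestricted. It fails in every larger class $\mathcal L(\kappa)$, where the worst-case exponent drops at once to at most $7/2$. This exponent stays above $3/2$ and tends to $3/2$ as $\kappa\to\infty$. We have not determined the exact value of $p(\kappa)$ for any $\kappa>1$, and we do not claim that $7/2$ is optimal.

## Appendix. Partition of the Whitney cells into ladders

We prove Lemma 4.2. Only small $h$ need be considered. Choose $r_0\le1/8$ so that, for each $z_0\in\partial\Omega$, the domain coincides in $B(z_0,4r_0)$ with a $\kappa$-Lipschitz subgraph. Cover $\partial\Omega$ by finitely many of the discs $B(z_0,r_0/2)$. For small $h$, every cell of $\mathcal W_h$ lies in one of the corresponding discs $B(z_0,r_0)$. It suffices to treat the cells in one such disc.

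If $Q_{ij}$ and $Q_{i'j'}$ are two of these cells, then $Q_{i'j}\subset B(z_0,2r_0)$. In the definition of a ladder we may thus replace $\Omega$ by the subgraph $U=\{\eta<g(\xi)\}$. Every point of our cells is within $7h$ of $\partial U$.

### A.1. The case $\kappa\le1$

The complement of $U$ is stable under addition of the vectors of a closed right-angled sector $\Sigma$.

Suppose that the interior of $\Sigma$ contains a coordinate direction, say $(1,0)$. There is an integer $A\ge1$ such that $B((k,0),7)\subset\Sigma$ for all $k\ge A$. For each of our cells $Q_{ij}$, the cell $Q_{i+k,j}$ then misses $U$ when $k\ge A$. Sorting the cells by $i$ modulo $A$ gives at most $A$ ladders.

Otherwise $\Sigma$ is a coordinate quadrant, which we may take to be the first. Sort the cells by $(i,j)$ modulo $7$ and fix one class. If $Q_{ij}$ is in this class, then

$$Q_{i+k,\,j+k'}\cap U=\emptyset,\qquad\forall k,k'\ge7.\tag{9}$$

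By (9), the cells that have another cell of the class below them in the same column form a ladder in the direction $(1,0)$. Among the others, those that have a cell of the class to their left in the same row form a ladder in the direction $(0,1)$.

The remaining cells have distinct rows and distinct columns. List them by increasing $i$. By (9), $j$ then decreases. Split the list into its even and odd terms. Between two cells $Q_{ij}$ and $Q_{i'j'}$ of one sublist, with $i'>i$, the list contains a cell $Q_{i''j''}$ with $i''<i'$ and $j''<j$. Applying (9) to this cell shows that $Q_{i'j}$ misses $U$. Each class is therefore a union of four ladders.

### A.2. The case $\kappa>1$

For a dyadic interval $J$, let $3J$ be the concentric interval of triple length, and set

$$\beta(J)=|J|^{-1}\inf_{\ell\text{ affine}}\ \sup_{3J}|g-\ell|.$$

The theorem of Dorronsoro and Jones [19,20] states that, for every dyadic interval $J_0$,

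$$\sum_{J\subset J_0}\beta(J)^2|J|\le C\kappa^2|J_0|,$$

where $C$ is absolute. Put $b=2^{32}$ and call $J$ *bad* if $\beta(J)\ge1/(20b)$. The bad subintervals of any $J_0$ have total length at most $A|J_0|$, where $A$ is a positive integer bounded by an absolute multiple of $\kappa^2$.

Let $Z_k$ be the set of points lying in at least $k$ bad subintervals of $J_0$. For $k\ge1$, it is a disjoint union of bad intervals, each contained in exactly $k$ of them. Chebyshev's inequality in each of these intervals gives $|Z_{k+2A}|\le|Z_k|/2$. Therefore

$$|Z_k|\le2^{1-k/(2A)}|J_0|.\tag{10}$$

Let $n$ be the least integer with $b^nh\ge1$. For each cell $Q$, choose a point $(\xi_Q,g(\xi_Q))$ within $8h$ of every point of $Q$. For $1\le l\le n-1$, let $J_l(Q)$ be the dyadic interval of length $2b^{l+1}h$ containing $\xi_Q$. We say that the level $l$ is *flat* for $Q$ if $J_l(Q)$ is not bad.

*Cells with fewer than $n/2$ flat levels.* All the intervals $J_l(Q)$ lie in at most two dyadic intervals $J_0$ of length $2b$. For a cell with fewer than $n/2$ flat levels, $J_1(Q)\subset Z_{\lfloor n/2\rfloor}$. Since $g$ is Lipschitz, a bounded number of cells share the same interval $J_1(Q)$. By (10), the number of these cells is at most

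$$Ch^{-1}2^{-n/(4A)}\le Ch^{-1+1/(128A)}.$$

We make each of them a ladder by itself.

*The other cells.* Let $l$ be flat for $Q$. There is an affine function $\ell$ with $|g-\ell|\le b^lh/10$ on $3J_l(Q)$. One of the four coordinate directions $e$ has scalar product at least $1/\sqrt2$ with the upward unit normal of the line $\eta=\ell(\xi)$. For $z\in Q$ and $b^lh\le r\le b^{l+1}h$, the point $z+re$ has its $\xi$-coordinate in $3J_l(Q)$. It lies above that line, at distance at least

$$\frac r{\sqrt2}-8h-\frac{b^lh}{10}>\frac{b^lh}{10}.$$

Consequently,

$$(Q+re)\cap U=\emptyset,\qquad b^lh\le r\le b^{l+1}h.\tag{11}$$

As $Q$ has at least $n/2$ flat levels, a single direction $e$ satisfies (11) for a set $\Lambda$ of at least $n/8$ levels. Sort the cells according to $(e,\Lambda)$. This gives at most $4\cdot2^n$ classes.

Fix a class, say with $e=(1,0)$. Shift the column indices so that they lie in $[0,b^n)$, and expand them in base $b$ as $i=\sum_{l=0}^{n-1}i_lb^l$. Group together the cells that have the same digits $i_l$ for $l\notin\Lambda$ and the same parities of $i_l$ for $l\in\Lambda$. There are at most $2^nb^{7n/8}$ groups.

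Let $Q_{ij}$ and $Q_{i'j'}$ belong to one group, with $i'>i$. The highest position $l$ at which $i$ and $i'$ differ lies in $\Lambda$, and their digits there differ by at least $2$. Hence $b^l<i'-i<b^{l+1}$, and (11) shows that $Q_{i'j}$ misses $U$. Each group is therefore a ladder. The total number of groups is at most

$$4\cdot4^nb^{7n/8}=4b^{15n/16}\le Ch^{-15/16}.$$

Altogether we have used at most $Ch^{-1+1/(128A)}$ ladders. Since $A$ is bounded by an absolute multiple of $\kappa^2$, Lemma 4.2 follows. ■
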